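\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tg}{\widetilde g}
\newcommand{\tJ}{\widetilde J}

\begin{document}
\title{Nearly Tight Lower Bounds for Variance Reduced\\ Prox-Linear Methods with Few Anchor Points}
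\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of reaching squared stationarity $\epsilon$ for $f(g(x))+h(x)$, where $f$ is convex and Lipschitz, $h$ is convex, and $g$ is an average or expectation of uniformly Lipschitz, smooth maps. We consider zero-respecting prox-linear methods whose estimates of $g$ and $g'$ are linear control variates built at the current point and at most $k$ other points, called anchors. SVRG has $k=1$. For each fixed $k$, we determine up to logarithms how many component values such methods need. For expectations with bounded noise, the exponent of $1/\epsilon$ is $\frac52+\frac{3}{2(4^{k+1}-1)}$. If proximal parameters are bounded, the exponent for Jacobians is $\frac32+\frac{1}{2(2^{k+1}-1)}$. Similar results hold for finite averages. The lower bounds hold on every sample path, however epochs, batches and weights are chosen. In particular, the $\epsilon^{-13/5}$ value bound and the $\epsilon^{-5/3}$ Jacobian bound of Wu and Grimmer are optimal with one anchor, up to logarithms. This answers negatively, for these worst-case rates, their question of whether randomized or adaptive epoch durations help. A second anchor improves both exponents.
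\end{abstract}

\section{Introduction}
This paper concerns the oracle complexity of the convex-composite problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ \Phi(x):=f(g(x))+h(x).
\end{equation}
Here $f$ and $h$ are convex, and the smooth map $g\colon\R^n\to\R^m$ is a finite average $\frac1N\sum_j g_j$ or an expectation $\E_\xi g_\xi$. Exact penalties for expectation constraints and stochastic nonlinear equations are standard examples. An algorithm pays for each value $g_\xi(x)$ and each Jacobian $g_\xi'(x)$ that it uses.

\medskip\noindent{\bf Prox-linear Methods.}
Given estimates $\tg\approx g(x)$ and $\tJ\approx g'(x)$ and a parameter $M>0$, a prox-linear step (see~\cite{DP}) computes
\begin{equation}\label{eq:step}
x^+=\argmin_{x'}\Big\{f\big(\tg+\tJ(x'-x)\big)+h(x')+\tfrac M2\|x'-x\|^2\Big\}.
\end{equation}
When the estimates are exact, we write $\cG_M(x)=M(x-x^+)$. A point is \emph{$\epsilon$-stationary} if $\|\cG_M(x)\|^2\le\epsilon$.

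\medskip\noindent{\bf Variance Reduction.}
Estimators in the style of SVRG~\cite{JZ} spend a large batch at one point, the \emph{anchor}, and correct it with small batches for the rest of an epoch. Wu and Grimmer~\cite{WG} analyzed a range of these estimators under operator norm assumptions. For expectations, and ignoring logarithms, their standard scheme uses $\epsilon^{-8/3}$ values and $\epsilon^{-5/3}$ Jacobians. Their first-order corrected scheme uses $\epsilon^{-13/5}$ of each. For finite averages, the better of their two schemes uses $N+\min\{N^{4/5}\epsilon^{-1},N^{2/3}\epsilon^{-4/3}\}$ values. They ask whether randomized or adaptive epoch durations can give strictly better guarantees~\cite[Section~3.1.3]{WG}.

\medskip\noindent{\bf Our Contributions.}
We show that these exponents are determined by the number of anchors. Our results concern \emph{$k$-anchor methods}, defined in Section~\ref{sec:prelim}. These are zero-respecting methods that take steps~\eqref{eq:step} with linear control variates built at the current point and at most $k$ others.
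\begin{itemize}
\item {\bf A Unified Lower Bound.} Theorem~\ref{thm:lower} bounds the cost of every successful run of a $k$-anchor method. For $k=1$, it matches the best value bounds above up to logarithms. If proximal parameters are bounded, it also matches the Jacobian bound $\epsilon^{-5/3}$. No rule for epoch durations, batch sizes or sampling probabilities can therefore improve these exponents.
\item {\bf A Jump in the Pareto Frontier.} In the expectation setting, a one-anchor method that uses $o(\epsilon^{-8/3})$ values needs $\Omega(\epsilon^{-7/3})$ Jacobians, rather than $\epsilon^{-5/3}$ (Theorem~\ref{thm:jump}). The exponent $7/3$ is sharp.
\item {\bf A Strict Hierarchy.} Nested estimators attain our lower bounds up to logarithms for every fixed $k$ (Theorem~\ref{thm:upper}), in the ranges shown in Table~\ref{tab}. Each new anchor lowers the exponents, and $\Theta(\log\log(1/\epsilon))$ anchors are necessary and sufficient to reach their limits in the expectation setting.
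\end{itemize}
We do not claim lower bounds for algorithms outside this class.

\begin{table}[ht]\centering
\begin{tabular}{lcccc}\toprule
& $k=0$ & $k=1$ & $k=2$ & general $k$\\\midrule
Values, expectation & $\epsilon^{-3}$ & $\epsilon^{-13/5}$ & $\epsilon^{-53/21}$ & $\epsilon^{-1-2\nu_k(4)}$\\
Jacobians, expectation & $\epsilon^{-2}$ & $\epsilon^{-5/3}$ & $\epsilon^{-11/7}$ & $\epsilon^{-1-\nu_k(2)}$\\
Values, $N\le\epsilon^{-2}$ & $N/\epsilon$ & $N^{4/5}/\epsilon$ & $N^{16/21}/\epsilon$ & $N^{\nu_k(4)}/\epsilon$\\
Jacobians, $N\le\epsilon^{-1}$ & $N/\epsilon$ & $N^{2/3}/\epsilon$ & $N^{4/7}/\epsilon$ & $N^{\nu_k(2)}/\epsilon$\\\bottomrule
\end{tabular}
\caption{Complexity of $k$-anchor methods, up to logarithmic factors (including one in the dimension), where $\nu_k(r)=(1+r^{-1}+\dots+r^{-k})^{-1}$. Each row is optimized separately. The Jacobian rows assume bounded proximal parameters.}\label{tab}
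\end{table}

\noindent{\bf Outline.}
After reviewing earlier work, we define the problem and method classes in Section~\ref{sec:prelim}. Section~\ref{sec:results} presents the bounds and their consequences, and Section~\ref{sec:analysis} proves them.

\subsection{Related Work}
Variance reduced prox-linear methods are due to Zhang and Xiao~\cite{ZX} and Tran-Dinh et al.~\cite{TPN}. The bound $O(N+N^{4/5}/\epsilon)$ first appeared in~\cite{ZX}, using a first-order correction similar to that of~\cite{ZXGcubic}. Both works obtain $O(\epsilon^{-5/2})$ values and $O(\epsilon^{-3/2})$ Jacobians for expectations from SARAH/SPIDER estimators~\cite{sarah,spider}. As noted in~\cite{WG}, those analyses need Frobenius norm bounds. A SARAH/SPIDER estimate involves every earlier iterate of its epoch, so it has polynomially many anchors, although it needs little memory. Our hard instances also satisfy Frobenius norm bounds (Remark~\ref{rem:frob}). Thus the gap between the SVRG and SARAH/SPIDER exponents is a property of the estimators themselves.

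For smooth objectives, the one-anchor rates $N^{2/3}/\epsilon$ and $\epsilon^{-5/3}$ appear in~\cite{AH,Reddi,Lei}. Zhou, Xu and Gu~\cite{SNVRG} introduced nested reference points and showed that doubly logarithmically many give $\sqrt N/\epsilon$ and $\epsilon^{-3/2}$, up to logarithms. Our upper bounds combine their nesting with the correction of~\cite{ZX} and a descent lemma of~\cite{WG}.

The closest lower bounds also concern smooth objectives. They are $\Omega(\epsilon^{-3/2})$ under mean-squared smoothness~\cite{ACDFSW} and $\Omega(N+\sqrt N/\epsilon)$ under individual smoothness~\cite{PTJ}. These hold for all randomized algorithms, so they cannot distinguish one estimator from another. We use the zero-chain technique and the zero-respecting model of Carmon et al.~\cite{CDHS}, together with a sparsity inequality familiar from Frank--Wolfe lower bounds~\cite{Jaggi}. The new ingredients are an outer function through which estimation error blocks the chain, and a pigeonhole argument over the length scales of the noise.

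\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\op$ for the operator norm. We adopt the assumptions of~\cite{WG} with all constants normalized to one and initial point $0$:
\begin{enumerate}
\item $f$ is convex and $1$-Lipschitz, and $h\colon\R^n\to\R\cup\{+\infty\}$ is closed, convex and proper.
\item Each $g_\xi$ is $1$-Lipschitz, and each $g_\xi'$ is $1$-Lipschitz in operator norm.
\item $\Phi(0)-\inf\Phi\le1$.
\end{enumerate}
Let $\cP_N$ be the class of such problems in which $g$ is an average of $N$ components. Let $\cP_\E$ be the class in which $g$ is an expectation and, in addition, $\|g_\xi(x)-g(x)\|\le1$ for all $x$ and $\xi$. Put $N_\epsilon=\lceil\epsilon^{-2}\rceil$. We fix the parameter $M>5$ that defines stationarity. Unspecified constants may depend on $M$ but on nothing else, and \emph{absolute} constants do not depend on $M$.

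\subsection{A General Class of Anchored Prox-Linear Methods}
\noindent{\bf Estimation Step.}
We allow any linear combination of oracle outputs whose coefficients make it exact when all components coincide.

\begin{definition}\label{def:est}
A pair $(\tg,\tJ)$ is a \emph{$k$-anchor estimate at $x$} if
\begin{equation}\label{eq:est}
\tg=\sum_{p\in P}\sum_\xi\big(\alpha_{p,\xi}\,g_\xi(p)+g_\xi'(p)\,v_{p,\xi}\big),\qquad
\tJ=\sum_{p\in P}\sum_\xi\beta_{p,\xi}\,g_\xi'(p),
\end{equation}
where $x\in P\subseteq\dom h$ and $|P|\le k+1$. The coefficients $\alpha_{p,\xi},\beta_{p,\xi}\in\R$ and $v_{p,\xi}\in\R^n$ are finitely supported and satisfy
\begin{equation}\label{eq:consistent}
\sum_\xi\alpha_{p,\xi}=\sum_\xi\beta_{p,\xi}=\mathbf 1\{p=x\},\qquad\sum_\xi v_{p,\xi}=0\qquad\text{for all }p\in P.
\end{equation}
\end{definition}
Mini-batching has $k=0$. The estimators Est$_1$--Est$_4$ of~\cite{WG} have $k=1$.

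\medskip\noindent{\bf Optimization Step.}
We allow any step that uses only coordinates already discovered.

\begin{definition}\label{def:method}
At iteration $t=0,1,\dots$, a \emph{$k$-anchor method} selects a point $x_t\in\dom h$ with
\[
\operatorname{supp}(x_t)\subseteq\textstyle\bigcup_{t'<t}\operatorname{supp}(x_{t'}^+),
\]
a $k$-anchor estimate at $x_t$, and a parameter $M_t>0$. It then obtains the solution $x_t^+$ of~\eqref{eq:step} for these data. A run is \emph{successful} if it selects an $\epsilon$-stationary point, at which time it may stop.

The \emph{value cost} $A$ of a run is the number of distinct pairs $(p,\xi)$ for which some estimate has $\alpha_{p,\xi}\ne0$. Its \emph{Jacobian cost} $B$ is the number for which some estimate has $\beta_{p,\xi}\ne0$ or $v_{p,\xi}\ne0$.
\end{definition}
All selections may be random and may depend on the history, or even on the whole instance. Reusing an evaluation is free. The choice $x_{t+1}=x_t^+$, $M_t=M$ gives Algorithm~1 of~\cite{WG} with an exact solver. The definition also permits momentum, averaging and line search.

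Our upper bounds use two known facts.

\begin{proposition}[{\cite[Lemma 4.5]{WG}}]\label{prop:descent}
Let $x\in\dom h$, and let $x'$ solve~\eqref{eq:step} to within $\bar\epsilon$ in objective value. Then
\[
\tfrac{2}{5M}\|\cG_M(x)\|^2\le12\bar\epsilon+12\big(\Phi(x)-\Phi(x')\big)+50\|\tg-g(x)\|+19\|\tJ-g'(x)\|_\op^2-18\|x'-x\|^2 .
\]
\end{proposition}

\begin{proposition}[{Matrix Bernstein, as in~\cite[Lemma 4.8]{WG}}]\label{prop:bernstein}
Consider $K\ge\frac49\log\frac{d_1+d_2}{\delta}$ independent, mean-zero $d_1\times d_2$ random matrices of operator norm at most $L$. With probability at least $1-\delta$, their average has operator norm at most $2L\big(\frac1K\log\frac{d_1+d_2}{\delta}\big)^{1/2}$.
\end{proposition}

\section{Main Results}\label{sec:results}
Throughout, $q=k+2$. For $\tau\in[1,\infty]$, define
\[
V(\tau)=\min\{N,\ \tau^4,\ \tau^2/\epsilon\},\qquad U(\tau)=\min\{N,\ \tau^2,\ 1/\epsilon\}.
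\]
Informally, these are the batch sizes needed to carry a value estimate and a Jacobian estimate across $\tau$ steps. Our main theorem converts any sequence of length scales into a lower bound.

\begin{theorem}\label{thm:lower}
There are constants $c,\epsilon_0>0$ such that the following holds. Let $\epsilon\in(0,\epsilon_0]$, $k\ge0$, $N\ge1$, and $\infty=\tau_0>\tau_1\ge\dots\ge\tau_{k+1}=1$. There is a problem in $\cP_N$ with $m,n=O(q^2N/\epsilon)$ on which every successful run of a $k$-anchor method has
\begin{equation}\label{eq:lowerA}
A\ \ge\ \frac{c}{q^8}\Big(N+\frac1\epsilon\min_{0\le\ell\le k}\frac{V(\tau_\ell)}{\tau_{\ell+1}}\Big).
\end{equation}
If the run has $M_t\le M$ for all $t$, then also
\begin{equation}\label{eq:lowerB}
B\ \ge\ \frac{c}{q^8\,\epsilon}\min_{0\le\ell\le k}\frac{U(\tau_\ell)}{\tau_{\ell+1}}.
\end{equation}
When $N=N_\epsilon$, the problem also belongs to $\cP_\E$.
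\end{theorem}

\subsection{Lower Bound Corollaries for a Range of VR Schemes}
We choose the scales to equalize the ratios in Theorem~\ref{thm:lower}. For $r\in\{2,4\}$ and $Q\ge1$, let
\begin{equation}\label{eq:scales}
\nu_k(r)=\Big(\sum_{i=0}^k r^{-i}\Big)^{-1},\qquad R=Q^{\nu_k(r)},\qquad
\tau_\ell=R^{\,\sum_{i=1}^{k+1-\ell}r^{-i}}\quad(1\le\ell\le k+1).
\end{equation}
These scales are nonincreasing, end at $\tau_{k+1}=1$, and satisfy
\begin{equation}\label{eq:balance}
Q/\tau_1=R,\qquad\tau_\ell^r/\tau_{\ell+1}=R,\qquad\tau_\ell^r\le Q\qquad(1\le\ell\le k).
\end{equation}

\begin{corollary}[Any number of anchors]\label{cor:k}
Let $\epsilon\le\epsilon_0$. Consider the class $\cP_N$, or the class $\cP_\E$ with $N:=N_\epsilon$.
\begin{enumerate}
\item[(i)] If $N\le N_\epsilon$, then on some problem in the class, every successful $k$-anchor run has $A=\Omega\big(q^{-8}N^{\nu_k(4)}/\epsilon\big)$.
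\item[(ii)] On some problem in the class, every successful $k$-anchor run with all $M_t\le M$ has $B=\Omega\big(q^{-8}\min\{N,1/\epsilon\}^{\nu_k(2)}/\epsilon\big)$.
\end{enumerate}
\end{corollary}

\noindent{\bf Expectation Case Methods.}
For $k=0$, the corollary shows that the mini-batch bounds $\epsilon^{-3}$ and $\epsilon^{-2}$ of~\cite[Corollary~3.4]{WG} are tight up to logarithms. For $k=1$, it gives $\epsilon^{-13/5}$ values and $\epsilon^{-5/3}$ Jacobians. Different estimators attain these two bounds in~\cite[Corollaries~3.8 and~3.11]{WG}. Our next result shows that no one-anchor method attains both.

\begin{theorem}\label{thm:jump}
There is a constant $c>0$ such that, for each $\epsilon\le\epsilon_0$, some problem in $\cP_\E$ has the following property. Every successful one-anchor run with $A\le c\,\epsilon^{-8/3}$ has $AB\ge c\,\epsilon^{-5}$, and hence $B\ge\epsilon^{-7/3}$.
\end{theorem}
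So the pair $(\epsilon^{-8/3},\epsilon^{-5/3})$ is Pareto optimal, up to logarithms, among one-anchor methods with $M_t\le M$. The exponent $7/3$ cannot be raised. Indeed, for small $\sigma>0$, epoch length $\epsilon^{-1/3-\sigma}$ in~\cite[Corollary~3.10]{WG} gives $\epsilon^{-8/3+\sigma}$ values and $\epsilon^{-7/3-4\sigma}$ Jacobians, up to logarithms. We do not determine the rest of the frontier.

\medskip\noindent{\bf Finite Average Case Methods.}
With one anchor, we can treat every $N$.

\begin{corollary}[One anchor, finite averages]\label{cor:one}
Let $\epsilon\le\epsilon_0$ and $N\ge1$. On some problem in $\cP_N$, every successful one-anchor run has
\[
A=\Omega\big(N+\min\{N^{4/5}\epsilon^{-1},\ N^{2/3}\epsilon^{-4/3}\}\big).
\]
\end{corollary}
Up to logarithms, this equals the smaller of the value bounds in~\cite[Corollaries~3.15 and~3.18]{WG}. The change of rate at $N=\epsilon^{-5/2}$ observed there is thus intrinsic to one-anchor methods.

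\medskip\noindent{\bf Methods with Randomized or Adaptive Epoch Durations.}
Run Algorithm~1 of~\cite{WG} with any of Est$_1$--Est$_4$, an exact solver, and arbitrary rules for epoch durations and batch sizes. Every realization is a one-anchor run with $M_t=M$, so all the bounds above apply to it. The hard problems do not depend on the method. Hence a success probability of $\pi$ forces an expected cost of at least $\pi$ times the bounds in Corollaries~\ref{cor:k} and~\ref{cor:one}. An exact solver meets the solver assumption of~\cite{WG}, so these bounds also limit any guarantee proved under that assumption.

\subsection{Matching Guarantees from Nested Estimators}\label{sec:nested}
Let $\tau_1\ge\dots\ge\tau_{k+1}=1$ be powers of two. At iteration $t$, put $p_\ell=x_{\tau_\ell\lfloor t/\tau_\ell\rfloor}$, so that $p_{k+1}=x_t$, and put $d_\ell=p_{\ell+1}-p_\ell$. Given $\Delta\in(0,1)$, set
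\[
\Sigma=\lceil150M/\epsilon\rceil,\qquad\gamma=\frac1{2000Mq^2},\qquad\Lambda=\frac4{\gamma^2}\log\frac{2q\Sigma(m+n)}\Delta .
\]
Let $\Avg_K$ denote an average over $\lceil\Lambda K\rceil$ fresh independent samples. For problems in $\cP_N$, use the exact average instead whenever $K\ge N$. For problems in $\cP_\E$, set $N:=N_\epsilon$. The \emph{standard} nested estimator is
\begin{equation}\tag{Std}\label{eq:std}
\begin{cases}
\tg_1=\Avg_N[g_\xi(p_1)],\qquad\tJ_1=\Avg_{1/\epsilon}[g_\xi'(p_1)],\\
\tg_{\ell+1}=\tg_\ell+\Avg_{\tau_\ell^2/\epsilon}[g_\xi(p_{\ell+1})-g_\xi(p_\ell)],\\
\tJ_{\ell+1}=\tJ_\ell+\Avg_{\tau_\ell^2}[g_\xi'(p_{\ell+1})-g_\xi'(p_\ell)].
\end{cases}
\end{equation}
The \emph{corrected} nested estimator is
\begin{equation}\tag{Cor}\label{eq:cor}
\begin{cases}
\tg_1=\Avg_N[g_\xi(p_1)],\qquad\tJ_1=\Avg_{\tau_1^2/\epsilon}[g_\xi'(p_1)],\\
\tg_{\ell+1}=\tg_\ell+\tJ_\ell d_\ell+\Avg_{\tau_\ell^4}[g_\xi(p_{\ell+1})-g_\xi(p_\ell)-g_\xi'(p_\ell)d_\ell],\\
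\tJ_{\ell+1}=\tJ_\ell+\Avg_{\tau_\ell^4}[g_\xi'(p_{\ell+1})-g_\xi'(p_\ell)].
\end{cases}
\end{equation}
The pair $(\tg_\ell,\tJ_\ell)$ is recomputed only when $\tau_\ell$ divides $t$. Starting from $x_0=0$, let $x_{t+1}$ solve~\eqref{eq:step} at $x_t$ with the estimates $(\tg_{k+1},\tJ_{k+1})$. The coefficients telescope to give~\eqref{eq:consistent}, so both schemes are $k$-anchor methods.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\Delta\in(0,1)$ and $k\ge0$, and consider a problem in $\cP_N$ or $\cP_\E$. With either estimator, $\frac1\Sigma\sum_{t<\Sigma}\|\cG_M(x_t)\|^2\le\epsilon$ with probability at least $1-\Delta$. This remains true if each subproblem is solved only to accuracy $\epsilon/(150M)$. Moreover, with the scales~\eqref{eq:scales} rounded down to powers of two, the costs are as follows.
\begin{enumerate}
\item[(i)] If $N\le N_\epsilon$, then \eqref{eq:cor} with $(r,Q)=(4,N)$ has $A+B=O\big(q\Lambda N^{\nu_k(4)}/\epsilon\big)$.
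\item[(ii)] The estimator \eqref{eq:std} with $(r,Q)=(2,\min\{N,1/\epsilon\})$ has $B=O\big(q\Lambda\min\{N,1/\epsilon\}^{\nu_k(2)}/\epsilon\big)$.
\end{enumerate}
These bounds hold even if repeated evaluations are counted.
\end{theorem}
This matches Corollary~\ref{cor:k} up to a polynomial in $q$ and one logarithm.

\begin{remark}[The number of anchors needed]
For expectations, the value complexity in Table~\ref{tab} is $\epsilon^{-5/2}\exp\big(\frac{3\log(1/\epsilon)}{2(4^{k+1}-1)}\big)$. The second factor is bounded when $k=\lceil\log_4\log(1/\epsilon)\rceil$. It exceeds every power of $\log(1/\epsilon)$ when $k\le(1-\sigma)\log_4\log(1/\epsilon)$ for a fixed $\sigma>0$. Thus, for fixed $\Delta$ and dimensions polynomial in $1/\epsilon$, exactly $(1+o(1))\log_4\log(1/\epsilon)$ anchors are needed to reach $\epsilon^{-5/2}$ values up to logarithms. In the same way, when $M_t\le M$, reaching $\epsilon^{-3/2}$ Jacobians takes $(1+o(1))\log_2\log(1/\epsilon)$ anchors.
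\end{remark}

\section{Analysis}\label{sec:analysis}
\subsection{Proof of the Unified Lower Bound}
The hard problem has a chain of $T=\Theta(1/\epsilon)$ coordinates $u_i$, all of which must become nonzero before a stationary point is reached (Lemma~\ref{lem:nonstat}). The coordinate $u_i$ can first become nonzero only when a clock variable $s$ is near $i$ and the estimates are accurate (Lemma~\ref{lem:gate}). The noise varies with $s$ on each scale $\tau_\ell$, so accuracy requires a large batch within distance $\tau_\ell$ of $s$ for every $\ell$ (Lemma~\ref{lem:batch}). With only $k+1$ points available, one point must carry the batch of some scale while lying as close as a finer scale. Such a point can serve only a few coordinates of the chain.

We first build an unnormalized problem and rescale it at the end. In this subsection $C$ denotes an absolute constant. Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'\le2$. Let
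\[
T=\lfloor c_0/\epsilon\rfloor,\qquad\eta=c_0q^{-3},\qquad V_\ell=V(\tau_\ell),\qquad U_\ell=U(\tau_\ell).
\]
The absolute constant $c_0\in(0,1)$ is chosen later. We take $\epsilon_0=c_0$, so that $T\ge c_0/(2\epsilon)$ and $T\ge1$.

\subsubsection{Two Elementary Lemmas}
Let $w_j=e_j-\frac1N\mathbf1\in\R^N$ for $j=1,\dots,N$. These vectors sum to zero and satisfy $\|w_j\|\le1$ and $\|w_j\|_1\le2$.

\begin{lemma}\label{lem:sparse}
Suppose $\sum_j\lambda_j\ne0$ and $\|\sum_j\lambda_jw_j\|\le\varrho\,|\sum_j\lambda_j|$ for some $\varrho>0$. Then $\lambda$ has at least $\frac12\min\{N,\varrho^{-2}\}$ nonzero entries.
\end{lemma}
\begin{proof}
Normalize so that $\sum_j\lambda_j=1$. If $\lambda$ has $a\le N/2$ nonzero entries, then Cauchy--Schwarz gives $\varrho^2\ge\|\lambda\|^2-1/N\ge1/a-1/N\ge1/(2a)$.
\end{proof}

\begin{lemma}\label{lem:plateau}
For each $\tau\in[1,\infty]$, there is a family $\cF_\tau$ of $O(qT)$ smooth functions on $\R$ with the following properties.
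\begin{enumerate}
\item[(i)] $\sum_{\phi\in\cF_\tau}|\phi^{(r)}(s)|\le Cq^2\tau^{-r}$ for all $s$ and $r=0,1,2$, with the convention $\infty^0=1$.
\item[(ii)] Let $Z\subset\R$ have at most $k+1$ points, and let $s\in Z\cap[-1,T]$. Then some $\phi\in\cF_\tau$ has $\phi(s)=1$, has $\phi'=0$ on $Z$, and vanishes at each $z\in Z$ with $|z-s|\ge\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cF_\infty$ consist of the constant function $1$. For finite $\tau$, take those functions
\[
\phi_i(s)=\theta(qs/\tau-i)-\theta(qs/\tau-i-q),\qquad i\in\mathbb Z,
\]
that do not vanish identically on $[-1,T]$. At any point, at most $q+1$ of them are nonzero and at most two have a nonzero first or second derivative. This gives (i).

For (ii), the integers $\lfloor qz/\tau\rfloor$, $z\in Z$, miss some residue class modulo $q=k+2$. Choose $i$ in that class with $i<\lfloor qs/\tau\rfloor<i+q$. Each $z\in Z$ then has $qz/\tau$ outside $[i,i+1)\cup[i+q,i+q+1)$, so $\phi_i'(z)=0$. Moreover, $\phi_i(z)=1$ if $qz/\tau\in[i+1,i+q)$, and $\phi_i(z)=0$ otherwise. The first case includes $z=s$ and forces $|z-s|<\tau$.
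\end{proof}

\subsubsection{The Hard Problem}
The variable is $x=(s,u,y)$, where $s\in\R$ and $u=(u_0,\dots,u_{T-1})\in\R^T$. The vector $y$ has one block $y_{\ell,\phi}\in\R^N$ for each $0\le\ell\le k$ and $\phi\in\cF_{\tau_\ell}$. We set $u_{-1}=1$, and we write $s_p$ for the $s$-coordinate of a point $p$. Define
\[
\chi(r)=\theta(2r-1),\qquad\omega(r)=\theta(4r+2)-\theta(4r-1),\qquad\psi(r)=r\big(1-\theta(|r|-1)\big).
\]
The function $\chi$ vanishes on $(-\infty,\frac12]$ and has $\chi(1)=1$. The window $\omega$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and has $|\omega'|\le8$. The function $\psi$ is smooth, compactly supported, and equal to the identity on $[-1,1]$.

The chain is given by
\begin{align*}
F(x)&=-128\sum_{i=0}^{T-1}\chi(u_{i-1})\,\psi(u_i)^2,\\
H(x)&=4\sum_{i=0}^{T-1}\omega(s-i)\,\chi(u_{i-1})\,\psi(u_i)\big(1-\psi(u_i)\big),\\
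h(x)&=\Big|s-\sum_{i=0}^{T-1}u_i\Big|+2\sum_{i=0}^{T-1}u_i+\|y\|\quad\text{if }1\ge u_0\ge\dots\ge u_{T-1}\ge0\text{ and }\|y\|\le1,
\end{align*}
with $h=+\infty$ elsewhere. The windows are disjoint, so $0\le H\le1$ on $\dom h$.

The noise is given by
\begin{align*}
\Gamma(s)&=\eta\Big(\big(\sqrt{V_\ell}\,\phi(s)\big)_{\ell,\phi},\ \ \epsilon^{-1}\cos(\sqrt\epsilon\,s),\ \ \epsilon^{-1}\sin(\sqrt\epsilon\,s)\Big),\\
\zeta_j(s,y)&=\eta\sum_{\ell,\phi}U_\ell\,\phi(s)\,\big\langle w_j,\ \psi\big(y_{\ell,\phi}/\sqrt{U_\ell}\big)\big\rangle,
\end{align*}
where $\psi$ acts entrywise. Finally, with $z_1,z_2\in\R$ and a vector $z_3$, set
\begin{equation}\label{eq:instance}
\begin{aligned}
f(z_1,z_2,z_3)&=z_1+\max\{z_2,\|z_3\|\},\\
g_j(x)&=\Big(F(x)+\zeta_j(s,y),\ \ 3-H(x),\ \ \big(4y,\ \cos s,\ \sin s,\ \Gamma(s)\otimes w_j\big)\Big).
\end{aligned}
\end{equation}
Both dimensions are $O(q^2NT)$. The terms $\zeta_j$ and $\Gamma\otimes w_j$ average to zero over $j$, so they do not appear in $g$.

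\begin{lemma}\label{lem:smooth}
There is an absolute constant $L_0\ge1$, independent of $c_0$, such that the following hold on $\R^n$. The maps $\nabla(F-H)$ and $g_j'$ are $L_0$-Lipschitz, $\|\nabla H\|\le L_0$, and
\[
\|g_j'\|_\op\le L_0\big(\sqrt T+c_0\epsilon^{-1/2}\big),\qquad\|g_j-g\|\le L_0c_0\big(\sqrt N+\epsilon^{-1}\big).
\]
\end{lemma}
\begin{proof}
The gradient of $F$ has bounded entries, and its Hessian is tridiagonal with bounded entries. Thus $\|\nabla F\|\le C\sqrt T$ and $\|\nabla^2F\|_\op\le C$. At each point, at most one summand contributes to the derivatives of $H$, so its first two derivatives are bounded by $C$. The same bound holds for the first two derivatives of $(4y,\cos s,\sin s)$.

For $r=0,1,2$, the number $\sqrt{V_\ell}\,\tau_\ell^{-r}$ is at most $\sqrt N$, $\epsilon^{-1/2}$ and $1$, respectively. Summing Lemma~\ref{lem:plateau}(i) over $\ell$ and using $\eta q^3=c_0$ gives
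\[
\|\Gamma\|\le Cc_0(\sqrt N+\epsilon^{-1}),\qquad\|\Gamma'\|\le Cc_0\epsilon^{-1/2},\qquad\|\Gamma''\|\le Cc_0.
\]
Since $\tau_\ell\ge\sqrt{U_\ell}$ and $\|w_j\|_1\le2$, the $r$th derivative of the level-$\ell$ part of $\zeta_j$ has norm at most $C\eta q^2U_\ell^{1-r/2}$. Since $U_\ell\le1/\epsilon$, the $r$th derivative of $\zeta_j$ has norm at most $Cc_0\epsilon^{-1+r/2}$. Combining these bounds proves the lemma.
\end{proof}

\begin{remark}\label{rem:frob}
Every difference $g_j'(x)-g_{j'}'(x')$ is supported on the first two rows and the $s$-column, so it has rank at most three. The smoothness and noise constants of the Jacobians therefore grow by at most a factor $\sqrt3$ when measured in the Frobenius norm.
\end{remark}

\subsubsection{Stationarity and Progress Along the Chain}
\begin{lemma}\label{lem:direction}
If $x\in\dom h$ and $u_{T-1}<1$, then some unit vector $e$ satisfies
\[
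\langle\nabla(F-H)(x),e\rangle+h'(x;e)\le-\tfrac12.
\]
\end{lemma}
\begin{proof}
Let $i$ be the first index with $u_i<1$. Increasing $u_i$ is feasible and raises $h$ at rate at most $3$. Since $\chi(u_{i-1})=1$ and $\chi'\ge0$,
\[
\partial_{u_i}(F-H)\le-256u_i-4\omega(s-i)(1-2u_i)\le-248u_i-4\omega(s-i).
\]
This direction works if $u_i\ge1/64$ or $|s-i|\le1/4$. Suppose that neither holds.

If some later coordinate is positive, let $i'>i$ index the last one. Decreasing $u_{i'}$ is feasible and lowers $h$ at rate at least $1$. Also $\partial_{u_{i'}}(F-H)=0$, because $u_{i'}\le u_{i'-1}<1/2$. So this direction works.

Otherwise the coordinates of $u$ sum to $i+u_i$, which differs from $s$. Moving $s$ toward this sum lowers $h$ at rate $1$. Every coordinate of $u$ other than $u_i$ is $0$ or $1$, so $|\partial_s(F-H)|\le32u_i\le1/2$.
\end{proof}

\begin{lemma}\label{lem:nonstat}
Let $\mu\ge L_0$. If $x\in\dom h$ and $u_{T-1}=0$, then $\|\cG_\mu(x)\|>1/8$.
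\end{lemma}
\begin{proof}
Suppose the exact step $x^+$ has $\mu\|x^+-x\|\le1/8$. Let $\Psi(x')=f(g(x)+g'(x)(x'-x))+h(x')$. Optimality of $x^+$ gives $\Psi'(x^+;e)\ge-1/8$ for every unit vector $e$.

If $y^+\ne0$, then moving $y^+$ toward zero lowers $\Psi$ at rate at least $1$. Hence $y^+=0$. At $x^+$, the second argument of the maximum in $f$ is then $\sqrt{1+(s^+-s)^2}\le9/8$. The first argument is at least $2-L_0\|x^+-x\|\ge15/8$. So near $x^+$, the function $\Psi$ equals $\langle\nabla(F-H)(x),\cdot\rangle+h$ plus a constant.

Since $u_{T-1}^+\le1/8$, Lemma~\ref{lem:direction} applies at $x^+$. It gives a unit vector $e$ with $\Psi'(x^+;e)\le-\frac12+L_0\|x^+-x\|\le-\frac38$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $x^+$ solve~\eqref{eq:step} at $x\in\dom h$, with a $k$-anchor estimate and any proximal parameter $\mu>0$. Suppose $u_i=0<u_i^+$, and put $d=s^+-s$. Then the following hold.
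\begin{enumerate}
\item[(i)] $|s-i|<1/2$ and $|d|\le3$.
\item[(ii)] Let $\varphi=\langle e,\Gamma\rangle$ for a unit vector $e$, and let $v^s_{p,j}$ be the $s$-coordinate of $v_{p,j}$. Define
\[
\lambda_j=\sum_{p\in P}\Big(\alpha_{p,j}\,\varphi(s_p)+\big(v^s_{p,j}+d\,\beta_{p,j}\big)\varphi'(s_p)\Big).
\]
Then $\|\sum_j\lambda_jw_j\|\le3$ and $\sum_j\lambda_j=\varphi(s)+d\,\varphi'(s)$.
\item[(iii)] For all $\ell$ and $\phi\in\cF_{\tau_\ell}$, we have $\eta\sqrt{U_\ell}\,\big\|\sum_j\sum_{p\in P}\beta_{p,j}\,\phi(s_p)\,w_j\big\|\le5+2\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:consistent}, the estimates reproduce the value and derivative at $x$ of every term in~\eqref{eq:instance} that does not depend on $j$. The remaining terms do not involve $u$. Write $(z_1,z_2,z_3)=\tg+\tJ(x^+-x)$. In particular,
\[
z_2=3-H(x)-\langle\nabla H(x),x^+-x\rangle .
\]

Let $i'\ge i$ be the last index with $u_{i'}^+>0$. The ordering constraint gives $u_{i'}=0$. Consider decreasing the coordinate $u_{i'}^+$, which is feasible. This lowers $h$ at rate at least $1$ and lowers the proximal term. It changes neither $z_3$ nor $z_1$, because $\partial_{u_{i'}}F(x)=0$. By optimality, it must raise $\max\{z_2,\|z_3\|\}$ at a positive rate. Therefore
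\[
\|z_3\|\le z_2\qquad\text{and}\qquad\partial_{u_{i'}}H(x)=4\omega(s-i')\chi(u_{i'-1})>0.
\]
The second fact gives $u_{i'-1}>1/2$, which forces $i'=i$, and it gives $|s-i|<1/2$.

Near $x$, only the $i$th summand of $H$ is then present. Since $u_i=0$, we have $H(x)=0$, and $\nabla H(x)$ is a positive multiple of the $u_i$ coordinate vector. Thus
\begin{equation}\label{eq:mask}
\|z_3\|\le z_2\le3.
\end{equation}
The $(\cos,\sin)$ block of $z_3$ has norm $\sqrt{1+d^2}$, which completes (i). Contracting the last block of $z_3$ with $e$ gives $\sum_j\lambda_jw_j$ and does not increase the norm. Together with~\eqref{eq:consistent}, this proves (ii).

The first block of $z_3$ is $4y^+$, so $\|y^+\|\le3/4$ and every direction in $y$ is feasible at $x^+$. Along a unit direction in $y$, the maximum, $h$, and the proximal term change at rates at most $4$, $1$ and $2\mu$. By optimality, the $y$-part of the first row of $\tJ$ has norm at most $5+2\mu$. For $p\in\dom h$ we have $\nabla_{y_{\ell,\phi}}\zeta_j(p)=\eta\sqrt{U_\ell}\,\phi(s_p)w_j$, because $U_\ell\ge1$. Restricting to the block $(\ell,\phi)$ gives (iii).
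\end{proof}

\subsubsection{Counting Evaluations}
Fix a $k$-anchor run on~\eqref{eq:instance} that selects a point with $u_{T-1}>0$. Every $u_i$ is positive at that point. So for each $i$, there is a first iteration whose solution has $u_i^+>0$. We say that this iteration \emph{opens gate $i$}. By Definition~\ref{def:method}, its base point has $u_i=0$, so Lemma~\ref{lem:gate} applies.

Let $a(p)$ and $b(p)$ be the numbers of components whose value and Jacobian, respectively, are used at the point $p$ during the whole run. Then $A=\sum_pa(p)$ and $B=\sum_pb(p)$.

\begin{lemma}\label{lem:batch}
Consider an iteration that opens a gate, with base point $x$, point set $P$ and proximal parameter $\mu$. For each $0\le\ell\le k$, there are $p,p'\in P$ with $|s_p-s|<\tau_\ell$, $|s_{p'}-s|<\tau_\ell$, and
\[
a(p)\ge\frac{\eta^2V_\ell}{18q},\qquad b(p')\ge\frac{\eta^2U_\ell}{2q(5+2\mu)^2}.
\]
\end{lemma}
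\begin{proof}
Take $\phi\in\cF_{\tau_\ell}$ from Lemma~\ref{lem:plateau}(ii) with $Z=\{s_p:p\in P\}$. Apply Lemma~\ref{lem:gate}(ii) to the coordinate $\varphi=\eta\sqrt{V_\ell}\,\phi$ of $\Gamma$. All derivative terms vanish, so
\[
\lambda_j=\eta\sqrt{V_\ell}\sum_{p\in P}\alpha_{p,j}\phi(s_p),\qquad\sum_j\lambda_j=\eta\sqrt{V_\ell}.
\]
By Lemma~\ref{lem:sparse} and $V_\ell\le N$, at least $\eta^2V_\ell/18$ of the $\lambda_j$ are nonzero. Each of them requires $\alpha_{p,j}\ne0$ at some $p\in P$ with $|s_p-s|<\tau_\ell$. Since $|P|\le q$, the first claim follows.

For the second claim, take $\lambda_j=\sum_p\beta_{p,j}\phi(s_p)$. These sum to one by~\eqref{eq:consistent}. Now argue in the same way from Lemma~\ref{lem:gate}(iii) and $U_\ell\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Rescaling.} Put $\kappa=1/(2L_0)$ and $\rho=8\sqrt\epsilon/\kappa$, and define
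\[
\bar f=f/2,\qquad\bar g_j(x)=2\kappa\rho^2g_j(x/\rho),\qquad\bar h(x)=\kappa\rho^2h(x/\rho).
\]
Since $f$ is positively homogeneous, the new objective is $\kappa\rho^2\Phi(x/\rho)$. The function $\bar f$ is $1$-Lipschitz, and $\bar g_j'$ is $1$-Lipschitz by Lemma~\ref{lem:smooth}. The same lemma gives $\|\bar g_j'\|_\op\le16L_0(\sqrt{c_0}+c_0)$. When $N=N_\epsilon$, it also gives $\|\bar g_j-\bar g\|\le Cc_0$. Since $\Phi(0)=3$ and $\Phi\ge-128T$, the new initial gap is at most $131\kappa\rho^2T\le Cc_0$. Choose $c_0$ so that these three bounds are at most one. The rescaled problem then lies in $\cP_N$, and also in $\cP_\E$ when $N=N_\epsilon$.

The map $x\mapsto x/\rho$ turns a run on the rescaled problem into a run on~\eqref{eq:instance}. The new run has the same costs and has proximal parameters $M_t/\kappa$. The rescaled stationarity measure at $x$ is $8\sqrt\epsilon\,\|\cG_{M/\kappa}(x/\rho)\|$. By Lemma~\ref{lem:nonstat}, a successful run selects a point with $u_{T-1}>0$, and so it opens all $T$ gates.

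\emph{Pigeonhole argument.} Consider the iteration that opens gate $i$. For $0\le\ell\le k$, let $p_\ell$ be the point $p$ of Lemma~\ref{lem:batch}. Let $p_{k+1}=x$. Then $|s_{p_\ell}-s|<\tau_\ell$ for all $0\le\ell\le k+1$. These $k+2$ points lie in a set of size at most $k+1$, so $p_\ell=p_{\ell'}$ for some $\ell<\ell'$. Since $\tau_{\ell'}\le\tau_{\ell+1}$, the point $p=p_\ell$ satisfies
\begin{equation}\label{eq:charge}
a(p)\ge\frac{\eta^2V_\ell}{18q}\qquad\text{and}\qquad|s_p-i|<\tau_{\ell+1}+\tfrac12.
\end{equation}
Charge gate $i$ to the pair $(\ell,p)$. By the second inequality in~\eqref{eq:charge}, each pair receives at most $2\tau_{\ell+1}+2\le4\tau_{\ell+1}$ charges. By the first, at most $18qA/(\eta^2V_\ell)$ points are charged at level $\ell$. Hence
\[
T\le\sum_{\ell=0}^k\frac{72qA\,\tau_{\ell+1}}{\eta^2V_\ell}\le\frac{72q^8A}{c_0^2}\max_{0\le\ell\le k}\frac{\tau_{\ell+1}}{V_\ell}.
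\]
Lemma~\ref{lem:batch} with $\ell=0$ also gives $A\ge\eta^2N/(18q)$. Together these prove~\eqref{eq:lowerA}.

If all $M_t\le M$, then $\mu\le2L_0M$ in Lemma~\ref{lem:batch}. The same charging argument, applied to the points $p'$ and the counts $b(p')$, proves~\eqref{eq:lowerB}.
\end{proof}

\subsection{Derivations of Corollaries~\ref{cor:k} and~\ref{cor:one} and Theorem~\ref{thm:jump}}
\begin{proof}[Proof of Corollary~\ref{cor:k}]
For (i), use~\eqref{eq:scales} with $(r,Q)=(4,N)$. For $1\le\ell\le k$, we have $\tau_\ell^4\le N\le2\epsilon^{-2}$, and so $V(\tau_\ell)\ge\tau_\ell^4/\sqrt2$. Also $V(\tau_0)=N$. By~\eqref{eq:balance}, every ratio in~\eqref{eq:lowerA} is at least $R/\sqrt2$.

For (ii), use $(r,Q)=(2,\min\{N,1/\epsilon\})$. Then $U(\tau_0)=Q$ and $U(\tau_\ell)=\tau_\ell^2$ for $1\le\ell\le k$. So every ratio in~\eqref{eq:lowerB} equals $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
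Take $k=1$ and $\tau_1=\max\{N^{1/5},(N\epsilon)^{1/3}\}$. Then $V(\tau_1)\ge N/\tau_1$. The minimum in~\eqref{eq:lowerA} is therefore $N/\tau_1=\min\{N^{4/5},N^{2/3}\epsilon^{-1/3}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Use the problem above with $k=1$, $N=N_\epsilon$ and $\tau_1=\epsilon^{-1/2}$, so that $V_1=\epsilon^{-2}$. Fix a successful run and any real number $\tau\ge12$. We claim that, for an absolute constant $c_1>0$, each iteration that opens a gate satisfies one of the following:
\begin{enumerate}
\item[(a)] some $p\in P$ has $|s_p-s|\le\tau$ and $a(p)\ge c_1\epsilon^{-2}$;
\item[(b)] $a(x)\ge c_1\tau^2/\epsilon$;
\item[(c)] some $p\in P$ has $b(p)\ge c_1\max\{\tau,|s_p-s|\}^2/\epsilon$.
\end{enumerate}
Lemma~\ref{lem:batch} with $\ell=1$ gives $p\in P$ with $a(p)\ge\eta^2\epsilon^{-2}/54$ and $D:=|s_p-s|<\epsilon^{-1/2}$. If $D\le\tau$, then (a) holds. Otherwise $P=\{x,p\}$. Apply Lemma~\ref{lem:gate}(ii) to
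\[
\varphi(z)=\eta\,\epsilon^{-1}\sin\big(\sqrt\epsilon\,(z-s_p)\big),
\]
which is a unit combination of the last two coordinates of $\Gamma$. Since $12\le D<\epsilon^{-1/2}$ and $|d|\le3$,
\[
\Big|\sum_j\lambda_j\Big|\ge\eta\,\epsilon^{-1/2}(D/2-3)\ge\eta\,\epsilon^{-1/2}D/4.
\]
By Lemma~\ref{lem:sparse} and $D^2/\epsilon\le N$, at least $\eta^2D^2/(288\epsilon)$ of the $\lambda_j$ are nonzero. Values at $p$ do not enter $\lambda$, because $\varphi(s_p)=0$. Thus $a(x)+b(x)+b(p)\ge\eta^2D^2/(288\epsilon)$. So (b) or (c) holds with $c_1=\eta^2/864$, proving the claim.

We now count the gates of each type. As in~\eqref{eq:charge}, at most $4\tau A\epsilon^2/c_1$ gates have type (a). Distinct gates have distinct base points, so at most $A\epsilon/(c_1\tau^2)$ have type (b). For a point $p$ occurring in (c), put $r_p=\sqrt{\epsilon\,b(p)/c_1}$. Then $r_p\ge\tau$, and every gate $i$ of type (c) served by $p$ has $|s_p-i|<r_p+\frac12$. So $p$ serves at most $4r_p\le4r_p^2/\tau$ such gates. Summing over $p$, at most $4B\epsilon/(c_1\tau)$ gates have type (c).

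Since $T\ge c_0/(2\epsilon)$, there is an absolute constant $C_1$ with
\[
1\le C_1\big(A\epsilon^3\tau+A\epsilon^2\tau^{-2}+B\epsilon^2\tau^{-1}\big)\qquad\text{for all }\tau\ge12.
\]
Suppose $A\le c\,\epsilon^{-8/3}$, and take $\tau=1/(3C_1A\epsilon^3)$. For small $c$, this is at least $12$. The first term on the right then equals $1/3$, and the second equals $9C_1^3A^3\epsilon^8\le1/3$. So the third is at least $1/3$, which means $AB\ge\epsilon^{-5}/(9C_1^2)$. Taking $c\le1/(9C_1^2)$ finishes the proof.
\end{proof}

\subsection{Proof of the Matching Guarantees}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Estimation errors.} The method forms at most $2q\Sigma$ averages. The points in each average are determined before its samples are drawn. Apply Proposition~\ref{prop:bernstein} conditionally on the past and take a union bound. With probability at least $1-\Delta$, every $\Avg_K[X_\xi]$ is then within $\gamma L/\sqrt K$ of $\E X_\xi$, where $L$ is the bound on $\|X_\xi-\E X_\xi\|$ given next. We take $L=2$ for Jacobians, $L=2\|d_\ell\|$ for differences of values or Jacobians, and $L=\|d_\ell\|^2$ for Taylor remainders. The estimate $\tg_1$ is exact in $\cP_N$, and we take $L=1$ for it in $\cP_\E$. We work on this event.

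At iteration $t$, put $\delta_0=\sqrt\epsilon$, $\delta_\ell=\|d_\ell\|/\tau_\ell$ for $1\le\ell\le k$, and $S_t=\sum_{\ell=0}^k\delta_\ell$. We claim that
\begin{equation}\label{eq:errors}
\|\tg_{k+1}-g(x_t)\|\le3\gamma S_t^2,\qquad\|\tJ_{k+1}-g'(x_t)\|_\op\le2\gamma S_t.
\end{equation}
In both schemes, $\tg_1$ has error at most $\gamma\delta_0^2$. In~\eqref{eq:std}, $\tJ_1$ has error at most $2\gamma\delta_0$. Passing from level $\ell$ to level $\ell+1$ adds at most $2\gamma\delta_0\delta_\ell$ to the value error and $2\gamma\delta_\ell$ to the Jacobian error. This gives~\eqref{eq:errors}.

In~\eqref{eq:cor}, the monotonicity of the scales gives
\[
\|\tJ_\ell-g'(p_\ell)\|_\op\le\frac{2\gamma\delta_0}{\tau_1}+\sum_{1\le\ell'<\ell}\frac{2\gamma\delta_{\ell'}}{\tau_{\ell'}}\le\frac{2\gamma S_t}{\tau_\ell}\qquad(1\le\ell\le k+1).
\]
Passing to level $\ell+1$ therefore adds at most $2\gamma S_t\delta_\ell+\gamma\delta_\ell^2$ to the value error. Summing over $\ell$ again gives~\eqref{eq:errors}.

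\emph{Descent.} Let $W=\sum_{t<\Sigma}\|x_{t+1}-x_t\|^2$. Split the iterations into consecutive blocks of length $\tau_\ell$. By Cauchy--Schwarz, $\delta_\ell^2$ is at most $1/\tau_\ell$ times the sum of the squared steps in the block containing $t$. So the sum of $\delta_\ell^2$ over $t<\Sigma$ is at most $W$ for each $\ell\ge1$, and
\[
\sum_{t<\Sigma}S_t^2\le q^2(\Sigma\epsilon+W).
\]
By~\eqref{eq:errors}, the two error terms in Proposition~\ref{prop:descent} total at most $226\gamma S_t^2$. Also $226\gamma q^2\le1/(8M)$. Summing that proposition over $t$, with $\bar\epsilon\le\epsilon/(150M)$, the terms in $W$ are nonpositive in total. We obtain
\[
\frac1\Sigma\sum_{t<\Sigma}\|\cG_M(x_t)\|^2\le30M\bar\epsilon+\frac{30M}\Sigma+\frac{5\epsilon}{16}\le\epsilon.
\]

\emph{Cost.} In both (i) and (ii), $\tau_1\le Q^{1/r}\le\Sigma$. So level $\ell$ is recomputed at most $2\Sigma/\tau_\ell$ times. Count all evaluations in case (i), and only Jacobians in case (ii). Level $1$ costs $O(\Lambda Q)$ each time. For case (i) in $\cP_\E$, this uses $\tau_1^2/\epsilon\le N_\epsilon$. For $\ell\ge1$, level $\ell+1$ costs $O(\Lambda\tau_\ell^r)$ each time. Rounding the scales down increases the ratios in~\eqref{eq:balance} by at most a factor of two. The total cost is therefore $O(q\Lambda\Sigma R)$, as claimed.
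\end{proof}

\end{document}
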